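# Short proofs for SGDA and normalized SGDA in GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Jelassi, Dobre, Mensch, Li and Gidel (2022) introduced a two-mode GAN model in which normalized stochastic gradient descent ascent (nSGDA) learns both modes and plain SGDA does not. We give a shorter, self-contained proof of this separation. Their nSGDA theorem is proved in full, with explicit parameters, by following two generator neurons and one scalar recursion. Their SGDA theorem is false as printed, and we show why. We prove it, for every ratio of step-sizes, after two corrections that bring the statement into line with the dynamics analyzed in their appendix.

## 1 Introduction

Generative adversarial networks (GANs) are usually trained with adaptive methods. To explain this, Jelassi et al. (2022), henceforth JDMLG, compare SGDA with nSGDA on data with two modes $u_1,u_2$. Their Theorem B.2 says that nSGDA generates each mode. Their Theorem B.1 says that SGDA learns at most the direction $u_1+u_2$. The proofs expand every neuron in the span of the initial weights and the modes, and carry all the coefficients through staged inductions with more than twenty-five lemmas. We ask: *how few quantities suffice to prove the separation?*

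This paper contains three results.

- In Theorem 2.2, we prove the nSGDA theorem at full strength. The proof is Appendix E together with three short lemmas.
- In Proposition 2.3, we show that the SGDA theorem fails as printed.
- In Theorem 2.1, we prove the corrected SGDA theorem. Section 2.2 lists the corrections.

For nSGDA, the main observation is that both players choose their neurons by the same recursion, before the discriminator has moved appreciably. Afterwards, errors in these choices get squared. For SGDA, the generator only accumulates nonnegative multiples of discriminator neurons until it freezes. One scalar, the sum of these multiples, therefore describes its progress in every step-size regime.

### 1.1 Related work

**Training dynamics of GANs.** The model, both statements and the qualitative picture are due to JDMLG, and we know of no other proof. From their SGDA argument we keep the initial race between the players, the use of latent pairs to make all generator neurons grow together, and the final summation of the updates of $a$ and $b$. Bond and Doğan (2026) study a different solvable GAN model by stochastic approximation. We use the drift and martingale decomposition that is standard in that method.

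**Tensor power iteration.** The squaring of ratios to a leading coordinate underlies the analysis of Anandkumar et al. (2014). Selection of a neuron by a small initial gap appears in Allen-Zhu and Li (2020), on which JDMLG rely, and in Ren et al. (2025). Lemma C.2 is a normalized, perturbed form of this idea.

**Conservation laws.** The invariant $\|W\|^2-3a^2$ is the cubic analogue of the balancing law of Du et al. (2018). The rotational nature of descent ascent is familiar from the Dirac-GAN of Mescheder et al. (2018). We prove the versions that we need.

### 1.2 Background

A generator $G$ with parameters $\mathcal V$ minimizes, and a discriminator $D$ with parameters $\mathcal W$ maximizes, the expectation of
$$\mathcal L(X,z)=\log D(X)+\log\big(1-D(G(z))\big).$$
Each iteration draws fresh independent $X\sim p_{data}$ and $z\sim p_z$ and computes $g=\nabla\mathcal L(X,z)$. SGDA adds $\eta_Dg_{\mathcal W}$ to $\mathcal W$ and $-\eta_Gg_{\mathcal V}$ to $\mathcal V$. nSGDA first divides each of $g_{\mathcal W},g_{\mathcal V}$ by its norm, with $0/0=0$.

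## 2 What do SGDA and nSGDA learn?

**Notation.** Limits are taken as $d\to\infty$. Each $\operatorname{polylog}(d)$ is a fixed, positive, nonconstant polynomial in $\log d$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide such factors. Norms are Euclidean or Frobenius unless marked. Vector error terms are bounded in norm.

### 2.1 Setting

We use the formal setting of JDMLG (their Appendix B), writing $m=m_D$ and $n=m_G$.

**Assumption 1 (data).** The modes $u_1,u_2\in\mathbb R^d$ are unit vectors, $\gamma=1/\operatorname{polylog}(d)$, and one of the following holds.

1. $\langle u_1,u_2\rangle=\gamma$, and $X$ is uniform on $\{u_1,u_2\}$.
2. $\langle u_1,u_2\rangle=0$. With probability $\gamma$, $X=u_1+u_2$. Otherwise $X$ is uniform on $\{u_1,u_2\}$.

For nSGDA we also allow $X=0$ with probability $O(\gamma)$, as their nSGDA proof does.

**Assumption 2 (latent variable).** The vector $z\in\{0,1\}^n$ is nonzero and $\Pr[z_j=1]=\Theta(1/n)$. For $j\ne k$, $\Pr[z_j=z_k=1]=\varepsilon/n^2$, where $\varepsilon=1/\operatorname{polylog}(d)$.

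With $S$ the sigmoid, the networks are
$$G(z)=\sum_{j\le n}z_jv_j,\qquad D=S\circ f,\qquad f(X)=a\,h(X)+\lambda b,\qquad h(X)=\sum_{i\le m}\sigma(\langle w_i,X\rangle).$$
Here $\sigma$ is the truncated cube: $\sigma(0)=0$ and $\sigma'(y)=3\min(y^2,\Lambda^2)$, with $\Lambda=d^{0.2}$. The matrix $W$ has rows $w_i$. As in JDMLG, nSGDA uses the norm $\|g_{\mathcal W}\|=|g_a|+|g_b|+\|g_W\|$.

**Parametrization 2.1.** Initialize $b^0=0$ and, independently,
$$a^0\sim\mathcal N\Big(0,\frac1{m\operatorname{polylog}(d)}\Big),\qquad w_i^0\sim\mathcal N(0,I/d),\qquad v_j^0\sim\mathcal N(0,I/d^2).$$

- **SGDA.** The widths $m,n=\operatorname{polylog}(d)$ are arbitrary. We take two of the polylogarithms that JDMLG leave unspecified large enough that $\varepsilon\le1/(n^2\log d)$ and $\operatorname{Var}(a^0)\le m^{-7}$. Fix $K\ge2$, and let $T_0$ be the first iteration with $\|\nabla\mathbb E\mathcal L\|\le d^{-K}$. The step-sizes are arbitrary in $(0,d^{-K'}]$, where $K'$ is large in terms of $K$.
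- **nSGDA.** Take $m=\lceil\log d\rceil$, $n=\lceil\log d\log\log d\rceil$, $\eta_D\le d^{-3}$ and $\eta_G=\eta_D/\operatorname{polylog}(d)$. Run $T_1=\lceil R/\eta_D\rceil$ iterations, where $R=(\log\log d)^{1/5}$. All polylogarithms are arbitrary.

### 2.2 Main results

**Theorem 2.1 (SGDA).** *Let $\lambda^2=1/(\sqrt d\operatorname{polylog}(d))$. With probability $1-o(1)$, $T_0$ is finite, and for all $t\le T_0$ and all $z\in\{0,1\}^n$,*
$$G^t(z)=\alpha^t(z)(u_1+u_2)+\xi^t(z),\qquad|\langle\xi^t(z),u_\ell\rangle|\le o(1)\|\xi^t(z)\|\quad(\ell=1,2).$$
*If $nd\lambda^2\le\eta_G/\eta_D\le\sqrt d$, then also $\|\xi^{T_0}(z)\|=o(\alpha^{T_0}(z))$ for all $z\neq0$.*

**Theorem 2.2 (nSGDA).** *Let $0<\lambda\le d^{-1/4}$. With probability $1-o(1)$, for $\ell=1,2$,*
$$\Pr_{z\sim p_z}\left[\left\|\frac{G^{T_1}(z)}{\|G^{T_1}(z)\|}-u_\ell\right\|=O\Big(\frac{\log R}{R}\Big)\right]=\Omega(1/n).$$

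Theorem 2.2 contains Theorem B.2 of JDMLG. It covers both their value of $\lambda$ and that of Theorem 2.1, so the separation holds within one model. Theorem 2.1 is their Theorem B.1 with two corrections.

1. They assert collapse for $\eta_D=\sqrt d\,\eta_G/\operatorname{polylog}(d)$. Their proof treats the reverse ratio $\eta_G=\tilde\Theta(\sqrt d)\eta_D$, as we do.
2. They set $\lambda=1/(\sqrt d\operatorname{polylog}(d))$, but their formula for $\nabla_b$ omits the factor $\lambda$. In their proof the term $\lambda b$ therefore has learning rate $\eta_D\lambda$, whereas the chain rule gives $\eta_D\lambda^2$. Our choice of $\lambda$ produces the rate that their proof uses.

The uncorrected statement is false.

**Proposition 2.3.** *Run SGDA with $\lambda=1/(\sqrt d\operatorname{polylog}(d))$ and $\eta_D=\sqrt d\,\eta_G/\operatorname{polylog}(d)$. With probability $1-o(1)$, $T_0$ is finite and $|\cos(G^{T_0}(z),u_1+u_2)|=\tilde O(d^{-1/2})$ for all $z\ne0$. Hence no decomposition has $\|\xi^{T_0}(z)\|=o(\alpha^{T_0}(z))$.*

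Appendix D proves Theorem 2.1 and Proposition 2.3. Appendix E proves Theorem 2.2 and does not use Appendix D.

### Why do so few quantities suffice?

Let $\phi(x)=x^2/\|x^2\|$, with the square taken entrywise. Early in nSGDA, each vector $x=Wu_\ell$ or $x=Wv_j$ drifts along $\phi(x)$, which singles out its largest entry. Two different discriminator neurons are selected by the two modes, and each is also selected by some generator neuron. Since $\phi$ squares errors near a coordinate axis, these selections persist. The trajectory is then an explicit sum.

Under SGDA, the first player to leave its initialization decides the outcome. If it is the discriminator, a single neuron fits both modes, and the saturating sigmoid stops the others. The generator then grows along that neuron. If it is the generator, it grows along random neurons. In both cases its growth drives $a$ close to zero, after which the neurons barely move.

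## 3 Conclusion

The separation follows from a ratio recursion, two conservation laws and positivity. One question remains open. We do not know whether the first assertion of Theorem 2.1 holds for all step-sizes when $\lambda=1/(\sqrt d\operatorname{polylog}(d))$ and the true bias gradient is used. The bias then moves too slowly for Lemma D.3.

## A Notations

Put $\eta=\eta_D$, $\Gamma=\eta_G/\eta_D$, $\beta=\lambda b$, $\mu=\lambda^2$ and $\delta=(\log\log d)^{-2}$. *Time* means $\tau=\eta t$, and $\Delta$ denotes a one-step increment. Let $\Pi$ be the projection onto $\operatorname{span}(u_1,u_2)$, and let $\pi_j=\Pr[z=e_j]$. Assumption 2 gives $\Pr[z_j=1,z\ne e_j]\le\varepsilon/n$, so $\pi_j=\Theta(1/n)$.

With $p=S(-f(X))$, $G=G(z)$ and $q=S(f(G))$, an SGDA step is
$$\begin{aligned}
\Delta a&=\eta p\,h(X)-\eta q\,h(G),&\Delta w_i&=\eta ap\,\sigma'(\langle w_i,X\rangle)X-c_iG/\Gamma,\\
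\Delta\beta&=\eta\mu(p-q),&\Delta v_j&=z_j\textstyle\sum_ic_iw_i,
\end{aligned}\tag{1}$$
where $c_i=\eta\Gamma aq\,\sigma'(\langle w_i,G\rangle)$. In the first line we call the $X$-terms *real* and the $G$-terms *fake*.

Two remarks apply to both algorithms. The dynamics commute with $(a,W)\mapsto(-a,-W)$, so we assume $a^0>0$. Also, $p-q$ has the sign of $-2\beta-ah(X)-ah(G)$. Hence
$$|\beta|\le\big(\text{largest }|ah|\text{ at any input so far}\big)+\eta.\tag{2}$$

## B Initialization conditions

Say that $x\in\mathbb R^m$ is *led by $i$* if $x_i>0$ and $-2\le x_k/x_i\le1-\delta$ for all $k\ne i$. Define
$$\mathsf x_0=\max_{i,\ell}\langle w_i^0,u_\ell\rangle,\qquad\mathsf x_0'=\max_{i\ne*,\,\ell}\langle w_i^0,u_\ell\rangle,\qquad\mathsf y_0=\max_{i,j}2\Gamma\pi_j\langle w_i^0,v_j^0\rangle,$$
where $*$ is the neuron attaining $\mathsf x_0$.

**Lemma B.1.** *With probability $1-o(1)$, the following hold.*

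1. *$a^0=\tilde\Omega(1)$ and $a^0\le1$, with $a^0\le m^{-3}$ for SGDA. The vectors $w_i^0,\sqrt d\,v_j^0$ have norms $1+\tilde O(d^{-1/2})$. Their inner products with each other and with $u_1,u_2$ are at most $\log\log d/\sqrt d$ in absolute value.*
2. *For SGDA, $\mathsf x_0\ge(1+\delta)\mathsf x_0'\ge d^{-1/2}$, and $\mathsf x_0,\mathsf y_0$ differ by a factor of at least $1+\delta$. Both $\max_{i,j}\langle w_i^0,v_j^0\rangle$ and $\max_j\langle u_1+u_2,v_j^0\rangle$ exceed $1/d$.*
3. *For nSGDA, there are $i_1\ne i_2$ and $j_1,j_2$ such that $W^0u_\ell$ and $W^0v^0_{j_\ell}$ are led by $i_\ell$. Their leading entries exceed $d^{-1/2}$ and $1/d$ respectively.*

*Proof.* Item 1 and the last sentence of item 2 are standard Gaussian estimates.

Consider $k\to\infty$ independent standard Gaussians, with $\log k=O(\log\log d)$. With probability $1-o(1)$, the two largest values and the largest absolute value are $(1+o(1))\sqrt{2\log k}$. Given the second largest value $s\ge0$, the largest has density $\varphi(t)/(1-\Phi(s))\le t+1$ at $t\ge s$, by the Mills ratio bound. So it lies within a factor $1+2\delta$ of $s$, or of an independent number, with probability $O(\delta\log k)+o(1)=o(1)$. These gaps survive entrywise perturbations of size $o(\delta)$, with $\delta$ in place of $2\delta$.

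The vectors $\sqrt d\,W^0u_\ell$ are such perturbations of two independent standard Gaussian vectors determined by $W^0\Pi$. Replacing $W^0$ by the independent matrix $W^0(I-\Pi)$ changes $\mathsf y_0$ by a factor $1+o(\delta)$. This proves item 2. It also shows that each $W^0u_\ell$ is led by some $i_\ell$, and that $\Pr[i_1=i_2]\le1/m+o(1)$.

Given $W^0$, we can write $dW^0v_j^0=(W^0W^{0\top})^{1/2}g_j$ with independent standard Gaussian vectors $g_j$. Here $W^0W^{0\top}=I+\tilde O(d^{-1/2})$. By symmetry, each $g_j$ has the above properties, with its maximum at $i_\ell$, with probability $(1-o(1))/m$. Since $n/m\to\infty$, some $g_j$ does. ∎

## C Critical lemmas

The *mean path* $\bar Z$ of a process $Z$ is defined by $\bar Z^0=Z^0$ and $\Delta\bar Z=\mathbb E[\Delta Z\mid\text{past}]$.

**Lemma C.1 (noise).** *If $\|\Delta Z\|\le B\le1$, then with probability at least $1-4B/\nu^2$, for all $t$,*
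$$\|Z^t-\bar Z^t\|\le\nu\Big(1+\sum_{s<t}\|\Delta Z^s\|\Big).$$

*Proof.* For $k\ge1$, stop when the bracket first exceeds $2^k$. The stopped martingale $Z-\bar Z$ has second moment at most $B2^k$. By Doob's inequality, its norm reaches $\nu2^{k-1}$ with probability at most $4B/(\nu^22^k)$. Sum over $k$. ∎

**Lemma C.2 (selection).** *Let $m=\lceil\log d\rceil$ and let $x^0$ be led by $i$. Suppose that for $s<t$,*
$$\Delta x^s=\kappa_s(\phi(x^s)+e^s),\qquad0<\kappa_s\le x_i^0/6,\qquad\|e^s\|_\infty\le m^{-0.9}.$$
*Then $x_i^t\ge x_i^0+\sum_{s<t}\kappa_s/(5\sqrt m)$. If $x_i^t\ge d^{0.1}x_i^0$, then $\|\phi(x^t)-e_i\|\le m^{-0.3+o(1)}$.*

*Proof.* While $x$ is led by $i$, we have $\phi_i(x)\ge1/(4\sqrt m)$, so $\Delta x_i\ge\kappa_s/(5\sqrt m)$. Fix $k\neq i$, and put $r=x_k/x_i$ and $\theta=\Delta x_i/(x_i+\Delta x_i)\le1/3$. Since $\phi_k=r^2\phi_i$, we have $\Delta x_k/\Delta x_i=r^2+e$ with $|e|\le25m^{-0.4}$. The next ratio is therefore
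$$(1-\theta)r+\theta(r^2+e)=\big(1-\theta(1-r)\big)r+\theta e.$$
The factor in front of $r$ lies in $[0,1-\delta\theta]$, and $|e|\le\delta/2$. So $x$ stays led by $i$, and
$$|r^t|\le\frac{25m^{-0.4}}\delta+2\prod_{s<t}(1-\delta\theta_s)\le\frac{25m^{-0.4}}\delta+2\Big(\frac{x_i^0}{x_i^t}\Big)^{\delta/2}.$$
We used $1-\delta\theta\le(1-\theta)^{\delta/2}$ and $\prod(1-\theta_s)=x_i^0/x_i^t$. After growth by $d^{0.1}$, every ratio is at most $m^{-0.4+o(1)}$ in absolute value. The claim follows from the elementary inequality
$$\|\phi(x)-e_i\|\le2\Big(\sum_{k\ne i}(x_k/x_i)^4\Big)^{1/2}.\tag{3}$$
∎

**Lemma C.3 (rotation).** *For $\mathcal I\subseteq[m]$ and an orthogonal projection $\Pi'$, let*
$$E^2=\sum_{i\in\mathcal I}\|\Pi'w_i\|^2+\Gamma^{-1}\sum_j\|\Pi'v_j\|^2.$$
*The terms of (1) containing $c_i$, $i\in\mathcal I$, multiply $E^2$ by at most $1+n\sum_ic_i^2/\Gamma$.*

*Proof.* On the variables $(w_i,v_j/\sqrt\Gamma)$ these terms act as $I+A$. The matrix $A$ is antisymmetric, with off-diagonal block $(-c_iz_j/\sqrt\Gamma)_{i,j}$. Now use $\|x+Ax\|^2=\|x\|^2+\|Ax\|^2$. ∎

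## D Proof of the learning process for SGDA

With all sums over past iterations, define
$$P=\sum\eta p,\quad Q=\sum\eta q,\quad B_{ij}=\sum z_j|c_i|,\quad L=\sum\sum_i|c_i|,\quad L'=\sum\sum_{i\ne*}|c_i|,$$
and $L(z)=\sum_{i,j}z_jB_{ij}\le nL$. By (1),
$$G^t(z)=G^0(z)+\sum_{s<t}\langle z,z^s\rangle\sum_ic_i^sw_i^s.\tag{4}$$
While $a>0$, the coefficients in (4) are nonnegative and sum to $L(z)$.

All statements below concern times $\tau\le d^{K+2}$. Section D.4 shows that $T_0$ lies in this range. When we adopt a *working hypothesis*, we argue up to its first failure and derive a strictly better bound, so that it never fails. Throughout we use the working hypothesis
$$|a|,\|w_i\|\le\log d,\qquad L\le d^{0.01}(1+\sqrt\Gamma).$$
Each of the next three lemmas improves it. Under it, all increments are at most $d\max(\eta_D,\eta_G)$, so single steps are negligible when $K'$ is large. We apply Lemma C.1 with $\nu=d^{-K-6}$ to the real part of $W$ and to $\beta$, $P$, $B_{ij}$ and $\sum\eta\|g\|$, all stopped at a failure. Given these events and Lemma B.1, the argument is deterministic.

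### D.1 Before the generator grows

Let $t_1$ be the first iteration with $L\ge d^{-0.49}$. *Case G* is $\mathsf y_0>\mathsf x_0$, and *case D* is its complement.

**Lemma D.1.** *For $t\le t_1$, we have $a\ge a^0/2$, $\;a,\|w_i\|=O(\sqrt{\log d})$, $\;-O(\log d)\le\beta\le o(1)$ and $P,Q=\tilde O(1/\mu)$. If $t_1$ occurs, then $\Gamma=\tilde\Omega(\sqrt d)$. Moreover:*

- *In case G, $\|W-W^0\|=\tilde O(d^{-1/2})$ and $\beta=o(1)$.*
- *In case D, $\Gamma=\tilde O(\sqrt d)$, $L'=\tilde O(1/d)$, and $\|w_i-w_i^0\|=\tilde O(d^{-1/2})$ for $i\ne*$. There is a time $\tau''$ with $L=\tilde O(1/d)$ from which on*
$$w_*=w_*^0+\alpha(u_1+u_2)+o(1),\quad\alpha=\Omega(\log^{1/4}d),\quad\max_Xp=O(d^{-0.3})S(\beta).\tag{5}$$
- *If $nd\mu\le\Gamma\le\sqrt d$, then case D holds, $t_1$ occurs, and $t_1\le T_0$.*

*Proof.* Adopt the working hypothesis that the fake steps of $(a,W)$ have total length at most $d^{-0.9}$.

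All activations are cubic here. So $\sum_i\langle w_i,\Delta w_i\rangle=3a\Delta a$, and $\|W\|^2-3a^2$ changes only by squares of steps. Real steps do not change $W(I-\Pi)$. Hence
$$3a^2=3(a^0)^2+\|W\Pi\|^2+\tilde O(d^{-0.9}).\tag{6}$$
Thus $a\ge a^0/2$, and $w_i-w_i^0$ is within $d^{-0.9}$ of a nonnegative combination of $u_1,u_2$. Also $q=\Theta(S(\beta))$. So $e^{-\beta}$ grows by $O(\eta\mu)$ per step, and $\beta\ge-O(\log d)$.

Let $\bar w_i$ be $w_i^0$ plus the mean path of its real steps. Put $x_{i\ell}=\langle\bar w_i,u_\ell\rangle$ and $y_{ij}=\langle w_i^0,v_j^0\rangle+\bar B_{ij}$. Interpolated linearly in time, these are nondecreasing, with
$$\dot x_{i\ell}=3a\,\mathbb E\big[p\langle w_i,X\rangle^2\langle X,u_\ell\rangle\big],\qquad\dot y_{ij}=3\Gamma a\,\mathbb E\big[qz_j\langle w_i,G\rangle^2\big].\tag{7}$$
We have $w_i=\bar w_i+O(d^{-0.9})$, and (4) gives
$$\langle w_i,v_j\rangle=y_{ij}+\tilde O(d^{-1.4})+\tilde O\big(d^{-1/2}+\|\Pi w_i\|\big)(d^{-1}+L).\tag{8}$$
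In particular,
$$\Delta L\le\tilde O(\Gamma)\,\eta q\,(d^{-1}+L)^2,\qquad\|\text{fake step}\|\le\tilde O(d^{-0.49})\,\eta q\,(d^{-1}+L)^2.\tag{9}$$

**Step 1: the race.** Let $\mathsf x=\max x_{i\ell}$, $\mathsf x'=\max_{i\ne*}x_{i\ell}$ and $\mathsf y=\max2\Gamma\pi_jy_{ij}$. While $\mathsf x\le d^{-0.01}$, (2) and (6) give $p,q=\frac12+\tilde O(d^{-0.03})$ and $a=a^0+\tilde O(d^{-0.02})$.

Negative coordinates never exceed their initial size. So at a maximizing coordinate, the samples $X\ne u_\ell$ or $z\ne e_j$ contribute to (7) a relative error $O((\gamma+\varepsilon n^2)(\log\log d)^2)=o(\delta)$. The relative error from (8) is $\tilde O(d^{-0.01})$, because $L=\tilde O(\max y_{ij})$. Therefore
$$1/\mathsf x,\quad1/\mathsf x',\quad1/\mathsf y\quad\text{all decrease at rate }(1+o(\delta))\tfrac34a^0.$$
They stay positive, so this stage lasts time $\tilde O(\sqrt d)$. For the same reason, a maximum that starts below another by a factor $1+\delta$ grows by a factor $O(1/\delta)$ at most.

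In case G, it follows that $\mathsf x=\tilde O(d^{-1/2})$ until $t_1$, and we go to Step 5. In case D, $\mathsf y_0\le\mathsf x_0$ gives $\Gamma=\tilde O(\sqrt d)$. The stage then ends at a time $\tau'$ with
$$\mathsf x=d^{-0.01},\qquad\mathsf x'=\tilde O(d^{-1/2}),\qquad|y_{ij}|=O((\log\log d)^3/d).$$
Set $\tau''=\tau'+d^{0.4}$. On $[\tau',\tau'']$ we have $\beta=o(1)$, and by (9) $L$ grows by only $\tilde O(d^{-1.1})$.

**Step 2: saturation.** Write $x_\ell=x_{*\ell}$ and $M=\max(x_1,x_2)$. While $M\le1$ and $\tau\le\tau''$, we have $p=\Theta(1)$. By (7), both $\dot x_\ell$ then lie between $\Omega(\gamma)$ and $O(1)$ times $a\|\Pi w_*\|^2$. So both $x_\ell$ are $\tilde\Omega(d^{-0.01})$ at $\tau'$, and both are $\tilde\Omega(1)$ if $M$ reaches $1$ by $\tau''$.

Data points have nonnegative inner products. So after $\tau'$, each data point $X$ satisfies
$$\tfrac{d}{d\tau}\langle\bar w_*,X\rangle\ge a^0\Pr[X]\,p(X)\langle\bar w_*,X\rangle^2.$$
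Integrating the derivative of $1/\langle\bar w_*,X\rangle$ gives $\int_{\tau'}\mathbb Ep\,d\tau=\tilde O(d^{0.01})$. Consequently $P=\tilde O(\sqrt d)$ and $\beta\le o(1)$. Also $1/\mathsf x'$ falls by only $\tilde O(d^{0.01})$, so $\mathsf x'$ stays $\tilde O(d^{-1/2})$.

By (6), $a$ is now within $\tilde O(d^{-0.9})$ of $\hat a=((a^0)^2+\|\Pi\bar w_*\|^2/3)^{1/2}$. This is nondecreasing, and it is $\Theta(M)$ when $M\ge1$. Put $F_\ell=\hat ax_\ell^3+2\bar\beta$. Then $p(u_\ell)=\Theta(S(\beta-F_\ell))$ and $p(u_1+u_2)=O(p(u_\ell))$. Whenever $F_\ell\le0.3\log d$,
$$\dot F_\ell\ge\tilde\Omega(d^{-0.3}x_\ell^4)S(\beta)-O(\mu)S(\beta)\ge d^{-0.35}S(\beta).$$
Hence $F_\ell\ge0.3\log d$ from $\tau''$ on. This proves the bound on $p$ in (5), and shows that $M=\Omega(\log^{1/4}d)$ at $\tau''$.

**Step 3: balance.** Let $M_0=\log^{1/8}d$. Suppose, say, that $x_1=M\ge M_0$ and $x_1-x_2\ge1/M_0$. Then $f(u_1)-f(u_2)=\Omega(M_0^2)$. Also $f(u_1)=\Omega(M_0^2)$, using $\beta=o(1)$ before $\tau''$ and the bound on $F_1$ afterwards. Thus
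$$p(u_1)/p(u_2)\le e^{-f(u_1)}(1+e^{f(u_2)})\le e^{-\Omega(M_0^2)},$$
which is smaller than any inverse polylogarithm. Since $x_2=\tilde\Omega(1)$, (7) gives $\dot x_1=o(\dot x_2)$. The gap therefore shrinks at least as fast as $M$ grows.

The gap is at most $M_0$ when $M=M_0$, so it is at most $1/M_0$ whenever $M\ge2M_0$. This proves (5). Once $M\ge\sqrt{\log d}$, every $p$ is $e^{-\Omega(\log^2d)}$. So $M$ and $a$ stay $O(\sqrt{\log d})$.

**Step 4: the generator follows $w_*$.** After $\tau''$, use the clock $d\mathcal Q=\Gamma aS(\beta)\,d\tau/n$. By (7) and $\varepsilon n^2\le1$,
$$\Omega(\langle w_i,v_j\rangle^2)\le d\bar B_{ij}/d\mathcal Q\le O(\max_k\langle w_i,v_k\rangle^2).$$
Adopt the working hypothesis $|y_{ij}|\le(\log\log d)^4/d$ for $i\ne*$. It implies $L'=\tilde O(1/d)$. Since $\langle w_*^s,w_*^t\rangle\ge1/2$, (4) gives
$$\langle w_*,v_j\rangle\ge\langle w_*,v_j^0\rangle+B_{*j}/2-\tilde O(d^{-3/2}).$$
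By (5) and Lemma B.1, the first term exceeds $M_0/d$ for one fixed $j$. For this $j$, the quantity $Y=M_0/d+\bar B_{*j}$ satisfies $dY/d\mathcal Q=\Omega(Y^2)$. So the clock never exceeds $O(d/M_0)$.

The same display gives $\max_k\langle w_*,v_k\rangle=\tilde\Omega(L)$. Hence $\int L^2d\mathcal Q=\tilde O(\sum_k\bar B_{*k})=\tilde O(d^{-0.49})$. By (8), each $y_{ij}$ with $i\ne*$ grows by at most
$$O\big((\log\log d)^8d^{-2}\cdot d/M_0\big)+\tilde O(d^{-1})\int L^2d\mathcal Q=o(1/d).$$
This closes the hypothesis on $y_{ij}$.

**Step 5: the remaining claims.** In both cases $Q=P-\beta/\mu=\tilde O(1/\mu)$. So far we have used only the upper bound $\mu\le d^{-1/2}$. Now use $1/\mu=\tilde O(\sqrt d)$. By (9), the fake steps total $\tilde O(d^{-0.97})$, which closes the first hypothesis. Also by (9), $L$ can reach $1/d$ only if $\Gamma Q=\tilde\Omega(d)$, which forces $\Gamma=\tilde\Omega(\sqrt d)$.

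Finally, let $nd\mu\le\Gamma\le\sqrt d$. Then $\mathsf y_0/\mathsf x_0=O(\log\log d/n)$, so case D holds. For a time $1/\mu$ after $\tau''$ we have $S(\beta)=\Omega(1)$. In that time the clock would reach $\Omega(d)$, so $t_1$ comes first.

It remains to bound the gradient from below before $t_1$. Before $\tau'$, some $\dot x_{i\ell}$ is $\tilde\Omega(1/d)$. The same holds afterwards unless $\mathbb Ep\le\mathbb Eq/2$, and in that event $|\nabla_b\mathbb E\mathcal L|=\Omega(\lambda)$. Fake gradients are $\tilde O(d^{-1.47})$ by (9). Thus $\|\nabla\mathbb E\mathcal L\|>d^{-2}$ before $t_1$. ∎

### D.2 Growth of the generator

Let $a_1=a^{t_1}$, $\omega=w_*^{t_1}$ and $\zeta=d^{-0.15}$. Let $t_2$ be the first iteration with $a\le d^{-0.6}$.

**Lemma D.2.** *For $t\le t_2$, the following hold.*

1. *If $L\ge d^{-0.6}$ and $z\ne0$, then $L(z)$ and $\max_i\langle w_i,G(z)\rangle$ are $\tilde\Theta(L)$, and $h(G(z))=\tilde\Theta(\sigma(L))$ is positive.*
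2. *After $t_1$, $P+Q$ grows by $o(1)$ and $L=\tilde O(\sqrt\Gamma)$. At $t_2$, $L=\tilde\Theta(\sqrt\Gamma)$.*
3. *After $t_1$, in case G, $\|W-W^0\|\le m^{-3}$. In case D, $L'\le\zeta L$, $\|w_i-w_i^0\|\le\zeta$ for $i\ne*$, and $\|w_*-\kappa\omega\|\le\zeta$ for some $\kappa\ge1/(2\|\omega\|)$.*

*Proof.* The working hypotheses are item 3 and the following: since $t_1$, $P+Q$ has grown by at most $1$, and the real steps total at most $d^{-0.2}$.

**Step 1: no cancellation.** Let $\theta=1/2$ in case G and $\theta=1/\log d$ in case D. By item 3 and Lemma D.1, for $s\le t$ and $i\ne k$,
$$\langle w_i^s,w_i^t\rangle\ge\theta,\qquad|\langle w_i^s,w_k^t\rangle|\le\theta/(8m^2).$$
Suppose $L\ge d^{-0.7}$ and $L(z)=\tilde\Omega(L)$. The term $\langle w_i,G^0(z)\rangle$ is $\tilde O(1/d)$ before $t_1$ and $\tilde O(d^{-1/2})$ afterwards, so it is $\tilde O(d^{-0.01}L)$. By (4), every $\langle w_i,G(z)\rangle$ lies between $-\theta L(z)/(4m^2)$ and $\tilde O(L)$. Some neuron carries at least $L(z)/m$ of the coefficients. Since $\sigma$ is odd and convex on $[0,\infty)$,
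$$y(z):=\max_i\langle w_i,G(z)\rangle\ge\frac{\theta L(z)}{2m},\qquad h(G(z))\ge\tfrac12\sigma(y(z)).\tag{10}$$

**Step 2: a dichotomy.** Let $J=\sum_{t_1\le s<t}2\eta aq\,h(G)$, so that
$$\Delta J=\frac{2\Delta L}\Gamma\cdot\frac{h(G)}{\sum_i\sigma'(\langle w_i,G\rangle)}.$$
For $y\ge0$ we have $\sigma(y)\le y\sigma'(y)\le3\sigma(y)$. Hence $|J|=\tilde O(L^2/\Gamma)$. Since $a^2\ge a_1^2-J-\tilde O(d^{-0.2})$, after $t_1$ we have
$$a\ge a_1/2\quad\text{or}\quad L=\tilde\Omega(\sqrt\Gamma).\tag{11}$$

**Step 3: all generator neurons grow.** Fix $j$, and consider a step with $L\ge d^{-0.7}$. Choose $k$ with $L(e_k)\ge L/n$. With probability $\tilde\Omega(1)$ the sample has $z_j=z_k=1$, and then (10) applies to it.

For a large $C=\operatorname{polylog}(d)$, such a sample has $q=\Omega(\max_{z'}q(z'))$ unless $L\in[1/C,C]$. Indeed, for $L<1/C$ all values of $q$ are $\Theta(S(\beta))$. For $L>C$, (10), (11) and $a>d^{-0.6}$ give $ah(G)\ge|\beta|$, so $q\ge1/2$.

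Outside this interval, the expected increment of $L(e_j)$ is therefore $\tilde\Omega(1)$ times the largest possible $\Delta L$. Once $L\ge d^{-0.6}$, the set $[d^{-0.7},L]\setminus[1/C,C]$ has length at least $L/(4C^2)$. Lemma C.1 gives $L(e_j)=\tilde\Omega(L)$. With (10), this proves item 1.

**Step 4: size and duration.** Every fake step after $t_1$ now lowers $a$. So $a$ has total variation $\tilde O(1)$, and $a^2=a_1^2-J+\tilde O(d^{-0.2})$. By (10),
$$\Delta J\ge y(z)\Delta L/(3m\Gamma).\tag{12}$$
Summing gives $L=\tilde O(\sqrt\Gamma)$. At $t_2$, (11) gives the matching lower bound.

While $L\le d^{0.01}$, we have $\Delta L=\tilde\Omega(\Gamma L^2)\eta q$. So $Q$ grows by $\tilde O(d^{0.49}/\Gamma)=\tilde O(d^{-0.01})$. In this period the fake steps total $\tilde O(L^2/\Gamma)=\tilde O(d^{-0.48})$, and $f(X)$ changes by $O(1)$. Thus $p=O(q)$, and each real step is $\tilde O(d^{-0.3})\eta q$. In case D this follows from (5). In case G it follows from $q=\Omega(1)$ and $\|WX\|=\tilde O(d^{-0.2})$.

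Once $L>d^{0.01}$, every sample has $q\ge1/2$, as in Step 3. By (11), either $L$ grows at rate $\tilde\Omega(\Gamma)$, or $a$ falls at rate $\tilde\Omega(\sqrt\Gamma)$. This lasts time $\tilde O(\Gamma^{-1/2})$. Altogether the real steps total $\tilde O(d^{-1/4})$, and item 2 follows.

**Step 5: directions.** In case G, $\|G\|=O(L(z))=O(m\,y(z))$. By (12), a fake step of $W$ has length at most $\|G\|\Delta L/\Gamma=O(m^2)\Delta J$. Since $a_1\le2m^{-3}$ by (6), we get $\|W-W^0\|=O(m^{-4})$.

In case D, (4) gives $|\langle w_i,G\rangle|=\tilde O(\zeta L)$ for $i\ne*$, so $y(z)=\langle w_*,G\rangle$. As $L=\tilde O(d^{1/4})$, we have $\sigma'(y(z))=\tilde\Omega(d^{-0.1}L^2)$. Therefore $\Delta L'=\tilde O(\zeta^2d^{0.1})\Delta L$, and $L'=\tilde O(d^{-0.2})L$. The neurons $i\ne*$ move by $\tilde O(d^{-0.2}+L'L/\Gamma)=\tilde O(d^{-0.2})$.

Apply Lemma C.3 with $\mathcal I=\{*\}$ and $\Pi'$ the projection onto $\omega^\perp$. Its factors after $t_1$ have product at most $2$, because $\sum n(\Delta L)^2/\Gamma=o(1)$. The initial value of $E$ and the remaining terms of (1) contribute $\tilde O(d^{-0.2}+L'/\sqrt\Gamma)$. So $w_*$ is within $\tilde O(d^{-0.2})$ of the line $\mathbb R\omega$.

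To first order, a fake step lowers $\|w_*\|^2$ by $2\eta aq\,y(z)\sigma'(y(z))$. This lies between $0$ and $(3+\tilde O(\zeta))\Delta J$. Hence
$$\|\omega\|^2+o(1)\ge\|w_*\|^2\ge\|\omega\|^2-3a_1^2-o(1)=1-o(1),$$
where the equality is (6). Moving in small steps, $w_*$ cannot reach the opposite ray. This closes item 3. ∎

### D.3 Freezing

**Lemma D.3.** *After $t_2$, $L$ grows by $\tilde O(d^{-0.1}\sqrt\Gamma)$, $W$ moves by $\tilde O(d^{-0.1})$, $h(G)$ stays positive, and $P,Q=\tilde O(\sqrt d)$. In case G, $\|W\Pi\|=\tilde O(d^{-1/2})$ at all times.*

*Proof.* The working hypotheses are that, since $t_2$, $L$ has grown by at most $d^{-0.05}\sqrt\Gamma$, $W$ has moved by at most $d^{-0.05}$, and $P+Q$ has grown by at most $d^{0.51}$. In case G we add $\|W\Pi\|\le d^{-0.4}$ from $t_1$ on.

Put $H=\Lambda^2\sqrt\Gamma=\tilde\Omega(d^{0.65})$. Since $\sigma$ is $3\Lambda^2$-Lipschitz, $h(G(z))$ stays positive and $\tilde\Theta(H)$ for all $z\ne0$. We also have $|\beta|\le d^{0.02}$ and $-\tilde O(d^{-1.2})\le h(X)\le\tilde O(1)$. In case D, the lower bound holds because the neuron $*$ makes $h(X)$ positive.

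If $a\ge d^{-0.6}$, then $q\ge1/2$ and $a$ decreases. If $a\le-d^{-0.6}$, then $qh(G)\le e^{-d^{0.04}}$, and the real steps lower $a$ by at most $\tilde O(d^{-1.2}P)$ in total. Hence $|a|\le2d^{-0.6}$. It follows that $p\le2e^{-\beta}$. So $e^\beta$ grows by $O(\eta\mu)$ per step, and $\beta\le O(\log d)$.

Let $P_+,Q_+$ be the growth of $P,Q$ since $t_2$. Summing the updates of $a$ and $\beta$ gives
$$HQ_+=\tilde O(P_++1),\qquad\mu(P_+-Q_+)\le O(\log d).$$
So $P_+$ and $HQ_+$ are $\tilde O(\sqrt d)$. Thus $L$ grows by $\tilde O(\Gamma d^{-0.6}\Lambda^2Q_+)=\tilde O(d^{-0.1}\sqrt\Gamma)$. By (1), the real and fake steps of $W$ each total $\tilde O(d^{-0.1})$.

In case G, apply Lemma C.3 from $t_1$ on, with $\mathcal I=[m]$ and $\Pi'=\Pi$. Initially $E=\tilde O(d^{-1/2})$. Real steps add $\tilde O(d^{-0.8})\sum\eta|a|p=\tilde O(d^{-0.8})$. So $E$ stays $\tilde O(d^{-1/2})$. ∎

### D.4 Proof of the final theorem

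*Proof of Theorem 2.1.* We first bound $\sum\eta\|g\|$. The real terms, the bias terms and all terms before $t_1$ contribute $\tilde O(P+Q)$. After $t_1$, the generator terms and the fake terms of $W$ contribute $\tilde O((L+L^2)/\Gamma)=\tilde O(1)$. The fake terms of $a$ then have one sign, so they total $\tilde O(P+1)$. The sum, and hence its mean path, is $\tilde O(1/\mu)$. So $\|\nabla\mathbb E\mathcal L\|$ cannot exceed $d^{-K}$ throughout time $d^{K+2}$.

The case $z=0$ is trivial, so let $z\ne0$. If $L<d^{-0.6}$, then $\|G(z)\|=\Omega(d^{-1/2})$ and $\|\Pi G(z)\|=\tilde O(d^{-0.6})$. We take $\alpha(z)=0$.

Now let $L\ge d^{-0.6}$. In case G, (4) and Lemmas D.2 and D.3 give $\|G(z)\|=\tilde\Omega(L)$ and $\|\Pi G(z)\|=\tilde O(d^{-1}+d^{-1/2}L)$. We again take $\alpha(z)=0$.

In case D, the terms of the sum in (4) that have $i\ne*$, precede $\tau''$ or follow $t_2$ total $\tilde O(d^{-0.1}L)$. In every other term, $w_*^s$ is a positive $\tilde\Omega(1)$ multiple of a vector of the form (5). So for some $A=\tilde\Omega(L)$,
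$$G(z)=\alpha(z)(u_1+u_2)+\xi,\qquad\xi=G^0(z)+A(w_*^0+o(1)),\qquad\alpha(z)=\Omega(A\log^{1/4}d).$$
Here $\langle\xi,w_*^0\rangle=(1+o(1))A$ and $\langle\xi,u_\ell\rangle=o(A)$, which proves the first assertion. After $t_1$ we have $\|G^0(z)\|=o(A)$, so $\|\xi\|=o(\alpha(z))$. The last item of Lemma D.1 gives the second assertion. ∎

*Proof of Proposition 2.3.* Now $\mu=\tilde\Theta(1/d)$ and $\Gamma=\tilde O(d^{-1/2})$. Add the working hypothesis $L\le1/d$ to the proof of Lemma D.1. That proof is unchanged up to the bound $Q=\tilde O(1/\mu)=\tilde O(d)$. By (9), the fake steps total $\tilde O(d^{-1.49})$, and $L=\tilde O(\Gamma Q/d^2)=\tilde O(d^{-3/2})$. Both hypotheses close, and $\eta T_0\le d^{K+2}$ as above. Hence $G^{T_0}(z)=G^0(z)+\tilde O(d^{-3/2})$, and Lemma B.1 gives the claim. ∎

## E Normalized SGDA

Here $O^*$ hides factors $m^{o(1)}$, such as $e^{O(R^4)}$. Note that $\gamma,\varepsilon,\Gamma=O(1/m)$. Normalization gives
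$$|a-a^0|\le\tau,\qquad\|W-W^0\|\le\tau,\qquad\Big(\sum_j\|v_j-v_j^0\|^2\Big)^{1/2}\le\Gamma\tau.\tag{13}$$
In particular, all activations are cubic. Bars now denote the mean paths of the full parameters. By Lemma C.1 with $\nu=d^{-1.4}$, with probability $1-o(1)$ the parameters stay within $d^{-1.3}$ of their mean paths until $T_1$. We work on this event and that of Lemma B.1.

### E.1 The update

**Lemma E.1.** *Let $r=d^{-1/2}+\tau/m$ and $x=Wu_\ell$. Suppose $a\ge a^0/7$ and $\|x\|_\infty\ge r/2$. For each sample $(X,z)=(u_\ell,e_j)$, there is $k=\langle x,\phi(x)\rangle+O^*(r)$ such that*
$$\frac{\Delta W}\eta=\frac{3a}{3a+|k|}\phi(x)u_\ell^\top+O^*(1/m),\qquad\frac{\Delta a}\eta=\frac k{3a+|k|}+O^*(1/m).$$

*Proof.* By (13), $\|W\|_{\rm op}=O(R)$, and all $\|WX\|,\|WG(z)\|$ are at most $2\tau+\tilde O(d^{-1/2})$. With (2), all values of $f$ are both $O(R^4)$ and $\tilde O(r^3)$. So $1/p=O^*(1)$ and $|g_b|=\lambda|p-q|=\tilde O(\lambda r^3)$.

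Put $y=Wv_j$. Then $\|v_j\|,\|y\|=O^*(r)$, and
$$g_W=3a\big(p\,x^2u_\ell^\top-q\,y^2v_j^\top\big),\qquad g_a=p\sum_ix_i^3-q\sum_iy_i^3.$$
Divide all three gradients by $p\|x^2\|\ge pr^2/4$. Then $g_W$ becomes $3a(\phi(x)u_\ell^\top+O^*(r))$, $g_a$ becomes $k$, and $g_b$ becomes $\tilde O(\lambda)$. Normalize and use $r=O^*(1/m)$. ∎

Let $A_\ell^0=0$. Let $\Delta A_\ell$ be the conditional expectation of $3a\eta/(3a+|k|)$ times the indicator that $X=u_\ell$ and $z$ has one nonzero entry. Samples of neither type have probability $O(1/m)$, and their steps are normalized too. So whenever Lemma E.1 applies to both modes,
$$\Delta\bar W=\sum_\ell\Delta A_\ell\,\phi(Wu_\ell)u_\ell^\top+O^*(\eta/m).\tag{14}$$
For the generator, normalization cancels the factor $aq>0$. With $\rho_j=\Gamma\pi_j=\tilde\Theta(1)$, whenever $W^\top\phi(Wv_j)\neq0$,
$$\Delta\bar v_j=\eta\rho_j\left(\frac{W^\top\phi(Wv_j)}{\|W^\top\phi(Wv_j)\|}+O(1/m)\right).\tag{15}$$

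### E.2 Induction hypothesis

Take $i_\ell,j_\ell$ from Lemma B.1, and put $\chi=m^{-1/4}$. We show that for $\tau\ge d^{-1/3}$, $t\le T_1$ and $\ell=1,2$,
$$\|\phi(Wu_\ell)-e_{i_\ell}\|\le\chi,\qquad\|\phi(Wv_{j_\ell})-e_{i_\ell}\|\le\chi,\qquad\min(\bar a,A_1,A_2)\ge\tau/5.\tag{16}$$

**Stage 1: $\tau\le2d^{-1/4}$.** By (13), each of $a-a^0$, $WW^\top-I$, $Wu_\ell$ and $v_j$ is $\tilde O(d^{-1/4})$. So while Lemma E.1 applies, $k=o(a)$ and $\Delta A_\ell=(\frac12+o(1))\eta$.

Consider the four vectors $\bar Wu_\ell$ and $\bar W\bar v_{j_\ell}$. By (14) and (15), they satisfy the recursion of Lemma C.2, with errors $O^*(1/m)$ and with $\kappa_s=\Delta A_\ell$ or $\eta\rho_{j_\ell}$ respectively. Here the term $(\Delta\bar W)\bar v_{j_\ell}$ is only $\tilde O(\eta d^{-1/4})$. Passing to mean paths inside $\phi$ costs $O(d^{-0.3})$, since $\|\phi(x')-\phi(x)\|\le6\|x'-x\|/\|x\|_\infty$.

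Lemma C.2 keeps the leading entry of $\bar Wu_\ell$ above $r$, so Lemma E.1 continues to apply. By time $d^{-1/3}$, all four leading entries are $\tilde\Omega(d^{-1/3})$, so they have grown by more than $d^{0.1}$. This proves (16) in Stage 1.

**Stage 2: $\tau\ge d^{-1/4}$.** Assume (16) and the applicability of Lemma E.1 at earlier iterations, and the third inequality of (16) at the current one. The steps before time $d^{-1/3}$ contribute $O(\chi\tau)$, so summing (14) gives
$$W=W^0+\sum_\ell A_\ell\,e_{i_\ell}u_\ell^\top+O(\chi\tau).\tag{17}$$
Thus $Wu_\ell=A_\ell(e_{i_\ell}+O(\chi))$. By (3), $\phi(Wu_\ell)=e_{i_\ell}+O(\chi^2)$, which proves the first inequality.

Since $i_1\ne i_2$, at each earlier iteration after time $d^{-1/3}$ we had
$$W^\top\phi(Wv_{j_\ell})=w_{i_\ell}^0+A_\ell u_\ell+O(R\chi).$$
This follows from (13) in Stage 1 and from (17) in Stage 2. Summing (15) gives
$$\frac{v_{j_\ell}}{\rho_{j_\ell}\tau}=\alpha\,w_{i_\ell}^0+\alpha'u_\ell+O(R\chi),\qquad(\alpha,\alpha')=\frac1t\sum_{s<t}\frac{(1,A_\ell^s)}{\sqrt{1+(A_\ell^s)^2}}.\tag{18}$$
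Multiplying by (17), we get
$$\frac{Wv_{j_\ell}}{\rho_{j_\ell}\tau}=(\alpha+\alpha'A_\ell)e_{i_\ell}+O(R^2\chi).$$
As $A_\ell$ is nondecreasing, $\alpha+\alpha'A_\ell\ge1$. By (3), $\phi(Wv_{j_\ell})=e_{i_\ell}+O(R^4\chi^2)$, which proves the second inequality.

Next, $a\ge\max(a^0-\tau,\tau/6)\ge a^0/7$. So Lemma E.1 applies with $k=(1+o(1))A_\ell$, and
$$\frac{\Delta A_\ell}\eta=\frac12\cdot\frac{3\bar a}{3\bar a+A_\ell}+o(1),\qquad\frac{\Delta\bar a}\eta=\frac12\sum_\ell\frac{A_\ell}{3\bar a+A_\ell}+o(1).$$
Any of $\bar a,A_1,A_2$ that is below $\tau/5+2\eta$ therefore grows by at least $(\frac14-o(1))\eta$. The others fall by at most $\eta$. This gives the third inequality at the next iteration and completes the induction.

### E.3 Proof of the final theorem

Evaluate (18) at $t=T_1$. Since $A_\ell^s\ge\eta s/5$, we have $\alpha=O(\log R/R)$ and $1-\alpha\le\alpha'\le1$. Hence
$$\frac{v_{j_\ell}}{\|v_{j_\ell}\|}=u_\ell+O\Big(\frac{\log R}R\Big).$$
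The generator outputs $v_{j_\ell}$ when $z=e_{j_\ell}$, which has probability $\pi_{j_\ell}=\Theta(1/n)$. This proves Theorem 2.2. ∎
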